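# A short proof of the normality law for Turing's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Huang gave a sufficient condition for the asymptotic normality of Turing's formula under a fixed distribution on countably many categories. This paper gives a short proof of their theorem, including its studentised form, with the growth restriction on the normalising factor relaxed to $g(n)=o(n/\ln n)$. The dependence among the category counts is handled by one known inequality, which is proved here in a few lines from the location of the Poisson mode. What remains is an application of Lindeberg's theorem and of Chebyshev's inequality to independent variables.

**Keywords:** Turing's formula; sample coverage; asymptotic normality; Poisson approximation

**AMS Subject Classifications:** 62G20, 60F05

## 1. Introduction

Let $\{p_k\}$ be a probability distribution on $K=\{1,2,\ldots\}$ with every $p_k>0$, and let $X=(X_1,X_2,\ldots)$ be the category counts in an *iid* sample of size $n$. The distribution is fixed, that is, it does not depend on $n$. Unless otherwise indicated, sums run over $K$ and limits are taken as $n\to\infty$. Put

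$$\pi_0=\sum p_k1[X_k=0],\qquad N_r=\sum 1[X_k=r],\quad r=1,2.$$

Turing's formula, published by Good [1], estimates the unseen probability $\pi_0$ by $N_1/n$. Equivalently, it estimates the coverage $C=1-\pi_0$ by $C'=1-N_1/n$. With $\lambda_k=np_k$, the error satisfies

$$n(C'-C)=\sum\bigl(\lambda_k1[X_k=0]-1[X_k=1]\bigr).\tag{1.1}$$

Esty [2] proved a normal limit for this error under a condition that forces $\{p_k\}$ to change with $n$. Zhang and Huang [3] treated a fixed distribution. They showed that $g(n)(C'-C)$ is asymptotically normal if $g(n)=O(n^{1-2\delta})$ for some $\delta\in(0,1/4)$ and Condition 3.1 below holds. They also derived two versions in which $g(n)$ does not appear in the statistic.

We prove all three statements. The idea is that the counts of any set of categories of total probability $q$ are within $q$, in total variation, of independent Poisson variables. Applied to a tail of $K$, this fact removes the dependence from (1.1) and from its variance estimate at once. Applied to single categories, it compares the expectations.

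Section 2 discusses earlier proofs and the sources of the ideas used. Section 3 contains three lemmas, Section 4 deduces the theorems, and Section 5 comments on the scope of the method.

## 2. A note on earlier proofs

The proof in [3] follows Esty's Fourier method. It writes a conditional characteristic function as an integral, justifies a passage to the limit under the integral sign, and expands an infinite product over a partition of $K$ that depends on $g(n)$. Separate calculations compare binomial with Poisson expectations and bound the covariances arising in $N_1$ and $N_2$.

The simplest earlier proof known to us is that of Zhang and Zhang [4], who obtain a more general, necessary and sufficient condition. (Chang and Grabchak [5] extend it to estimators of higher order.) In [4], Lindeberg's theorem is applied to a sample of Poisson size. We use the same step, together with the observation in their Remark 2 that the Lindeberg condition holds when the standard deviation grows faster than $\ln n$. Their return to a sample of size $n$ takes three further lemmas, all of which are used when $\{p_k\}$ is fixed:

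1. a comparison of variances between the two models and between nearby Poisson times;
2. a maximal inequality for the error process, based on Doob's martingale inequality;
3. an estimate of that process at the $n$th arrival time.

Studentisation then requires a variance bound in the multinomial model. The proof below has no process in time, maximal inequality, random time or multinomial covariance, and its comparison of expectations takes one line.

The replacement for these steps comes from Barbour and Gnedin [6, Lemma 2.1]. They compare the numbers of categories with given small counts in the two models by discarding the first few categories and quoting an inequality of Le Cam and Michel for the rest. Lemma 3.2 is their argument with the category labels retained, so that it also covers $\pi_0$. Lemma 3.1 is the inequality they quote. Its density-ratio form (3.2) appears in Dümbgen, Samworth and Wellner [7, Theorem 3 and Section 3.2], who credit Reiss with an earlier density-ratio proof of the total variation bound. No priority is claimed for these tools. The contribution here is to reduce every use of the multinomial law in the three theorems to that one inequality, and to supply a short complete proof of it.

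Besides Chebyshev's inequality and Slutsky's theorem, the only result quoted is Lindeberg's theorem [8, Section 3.4]: if, for each $n$, $\zeta_{n1},\ldots,\zeta_{nk_n}$ are independent with mean zero, $\sum_kE(\zeta_{nk}^2)\to1$, and $\sum_kE(\zeta_{nk}^21[|\zeta_{nk}|>\varepsilon])\to0$ for every $\varepsilon>0$, then $\sum_k\zeta_{nk}\xrightarrow{D}N(0,1)$.

## 3. Preliminary results

Let $Y=(Y_1,Y_2,\ldots)$ have independent Poisson coordinates with means $\lambda_k$. Then $\sum Y_k$ is Poisson with mean $n$, and the law of $Y$ given $\sum Y_k=n$ is that of $X$. Indeed, if $\sum x_k=n$, dividing $\prod e^{-\lambda_k}\lambda_k^{x_k}/x_k!$ by $e^{-n}n^n/n!$ gives $n!\prod p_k^{x_k}/x_k!$.

For $J\subset K$, write $X_J=(X_k)_{k\in J}$ and $Y_J=(Y_k)_{k\in J}$. The letter $A$ denotes a measurable set of sequences.

**Lemma 3.1.** *If $q=\sum_{k\in J}p_k<1$, then $|P(X_J\in A)-P(Y_J\in A)|\le q$ for every $A$.*

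*Proof.* For $t>0$, let $M(t)=\max_{j\ge0}e^{-t}t^j/j!$. The ratio of term $j$ to term $j-1$ is $t/j$, so term $j$ is maximal when $j\le t\le j+1$. On that interval $tM(t)=e^{-t}t^{j+1}/j!$, whose derivative is $e^{-t}t^j(j+1-t)/j!\ge0$. Thus $tM(t)$ is non-decreasing on $(0,\infty)$, and

$$(1-q)\,M(n(1-q))\le M(n).\tag{3.1}$$

Let $S=\sum_{k\in J}Y_k$ and $R=\sum_{k\notin J}Y_k$. Then $P(S+R=n)=M(n)$, and $R$ is Poisson with mean $n(1-q)$ and independent of $Y_J$. Conditioning on $Y_J$ and using (3.1),

$$P(X_J\in A)=\frac{P(Y_J\in A,\ R=n-S)}{M(n)}\le P(Y_J\in A)\,\frac{M(n(1-q))}{M(n)}\le\frac{P(Y_J\in A)}{1-q}.\tag{3.2}$$

Hence $P(X_J\in A)-P(Y_J\in A)\le qP(X_J\in A)\le q$. The same bound for the complement of $A$ completes the proof. ■

Let $X^*$ and $Y^*$ be the sequences with coordinates $\min(X_k,3)$ and $\min(Y_k,3)$.

**Lemma 3.2.** $\sup_A|P(X^*\in A)-P(Y^*\in A)|\to0$.

*Proof.* Fix $m\ge1$ and overwrite the first $m$ coordinates of both sequences by $3$. This changes $X^*$ only if $X_k\le2$ for some $k\le m$, and similarly for $Y^*$. Lemma 3.1, with $J=\{k:k>m\}$, applies to the overwritten sequences. The supremum is therefore at most

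$$\sum_{k\le m}\bigl[P(X_k\le2)+P(Y_k\le2)\bigr]+\sum_{k>m}p_k.$$

The first sum tends to zero as $n\to\infty$, because $p_1,\ldots,p_m$ are fixed and positive. Now let $m\to\infty$. ■

Define

$$\mu_r=\sum P(Y_k=r),\qquad s_n^2=\mu_1+2\mu_2=\sum(\lambda_k+\lambda_k^2)e^{-\lambda_k}\le n.$$

**Lemma 3.3.** *If $s_n/\ln n\to\infty$, then*

$$\text{(a)}\quad\frac{n(C'-C)}{s_n}\xrightarrow{D}N(0,1)\qquad\text{and}\qquad\text{(b)}\quad\frac{N_1+2N_2}{s_n^2}\xrightarrow{P}1.$$

*Proof.* For each $n$, both statistics are functions of $X^*$. By Lemma 3.2 we may replace $X$ by $Y$. The numerators then become $\sum\xi_k$ and $\sum\eta_k$, where

$$\xi_k=\lambda_k1[Y_k=0]-1[Y_k=1],\qquad\eta_k=1[Y_k=1]+2\cdot1[Y_k=2].$$

Each series has independent terms, with $E(\xi_k)=0$ and $E(\xi_k^2)=E(\eta_k)=(\lambda_k+\lambda_k^2)e^{-\lambda_k}$.

(a) Fix $\varepsilon>0$ and take $n$ so large that $a=\varepsilon s_n\ge1$. Since $xe^{-x}$ decreases on $[1,\infty)$ and $a/\ln n\to\infty$,

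$$\sum E\bigl(\xi_k^21[|\xi_k|>a]\bigr)=\sum_{k:\lambda_k>a}\lambda_k^2e^{-\lambda_k}\le ae^{-a}\sum\lambda_k=nae^{-a}\to0.\tag{3.3}$$

Choose $k_n$ with $\sum_{k>k_n}E(\xi_k^2)\le1$. Lindeberg's theorem applies to $\xi_k/s_n$, $k\le k_n$, and the remaining sum $\sum_{k>k_n}\xi_k/s_n$ has second moment at most $s_n^{-2}\to0$.

(b) The sum $\sum\eta_k$ has mean $s_n^2$. Its variance is at most $2s_n^2$, because $\eta_k^2\le2\eta_k$. Chebyshev's inequality gives the claim. ■

From now on, $g(n)$ is a positive normalising factor with

$$g(n)=o(n/\ln n).\tag{3.4}$$

This includes the case $g(n)=O(n^{1-2\delta})$, $\delta\in(0,1/4)$, of [3]. The two conditions and three theorems below are numbered as in that paper.

**Condition 3.1.** *For some $c_1,c_2\ge0$ with $c_1+c_2>0$,*

$$\frac{g^2(n)}{n}\sum p_ke^{-np_k}\to c_1\qquad\text{and}\qquad g^2(n)\sum p_k^2e^{-np_k}\to c_2.$$

In the present notation these limits read

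$$\frac{g^2(n)}{n^2}\,\mu_1\to c_1\qquad\text{and}\qquad\frac{g^2(n)}{n^2}\,\mu_2\to\frac{c_2}{2}.\tag{3.5}$$

## 4. Main results

**Theorem 4.1.** *If the fixed distribution $\{p_k\}$ and the factor $g(n)$ satisfy (3.4) and Condition 3.1, then*

$$g(n)(C'-C)\xrightarrow{D}N(0,c_1+c_2).$$

*Proof.* By (3.5), $g(n)s_n/n\to\sqrt{c_1+c_2}>0$. With (3.4), this gives $s_n/\ln n\to\infty$. Multiply the statistic in Lemma 3.3(a) by $g(n)s_n/n$. ■

The hypothesis can also be expressed through the expected numbers of categories seen once and twice.

**Condition 4.1.** *For some $c_1,c_2\ge0$ with $c_1+c_2>0$,*

$$\frac{g^2(n)}{n^2}E(N_1)\to c_1\qquad\text{and}\qquad\frac{g^2(n)}{n^2}E(N_2)\to\frac{c_2}{2}.$$

**Lemma 4.1.** *Under (3.4), each of Conditions 3.1 and 4.1 implies the other, with the same constants.*

*Proof.* Lemma 3.1 with $J=\{k\}$ gives, for $r=1,2$,

$$|E(N_r)-\mu_r|\le\sum|P(X_k=r)-P(Y_k=r)|\le\sum p_k=1.\tag{4.1}$$

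Since $g(n)/n\to0$, Condition 4.1 is equivalent to (3.5). ■

**Theorem 4.2.** *If, for the fixed distribution $\{p_k\}$, (3.4) and Condition 4.1 hold for some $g(n)$, then*

$$\frac{n(C'-C)}{\sqrt{E(N_1)+2E(N_2)}}\xrightarrow{D}N(0,1).$$

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2,*

$$\frac{n(C'-C)}{\sqrt{N_1+2N_2}}\xrightarrow{D}N(0,1),$$

*where the ratio may be given any value when $N_1+2N_2=0$.*

*Proof of Theorems 4.2 and 4.3.* By Lemma 4.1 and the proof of Theorem 4.1, $s_n/\ln n\to\infty$. By (4.1), $(E(N_1)+2E(N_2))/s_n^2\to1$. By Lemma 3.3(b), $(N_1+2N_2)/s_n^2\xrightarrow{P}1$, and in particular $P(N_1+2N_2=0)\to0$. Both theorems now follow from Lemma 3.3(a) and Slutsky's theorem. ■

Under the same hypotheses, Theorem 4.3 shows that the interval $\bigl(N_1\pm z_{\alpha/2}\sqrt{N_1+2N_2}\bigr)/n$ of [3] contains $\pi_0$ with probability tending to $1-\alpha$. Here $z_{\alpha/2}$ is the upper $\alpha/2$ point of $N(0,1)$.

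## 5. Concluding remarks

The hypothesis of Lemma 3.3 serves only to ensure that $s_n\to\infty$ and, through (3.3), that the Lindeberg condition holds. For a fixed $\{p_k\}$, the same proof therefore gives the conclusions of Theorems 4.2 and 4.3 whenever

$$s_n\to\infty\qquad\text{and}\qquad s_n^{-2}\sum_{k:\lambda_k>\varepsilon s_n}\lambda_k^2e^{-\lambda_k}\to0\quad\text{for every }\varepsilon>0.$$

This is the sufficiency half of the criterion in [4] for fixed distributions. In particular, the wider range (3.4) also follows from [4] and is not a new result.

The assumption that $\{p_k\}$ is fixed enters only in Lemma 3.2, and that lemma can fail without it. For the uniform distribution on $n^2$ categories, $N_1\le n$ always, whereas $\sum1[Y_k=1]$ is binomial with mean $n+O(1)$ and variance asymptotic to $n$, and so exceeds $n$ with probability tending to $1/2$. The results of [2] and [4] for varying distributions, and the necessity statement in [4], are not reproved here.
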